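# Slope Theorems for Cut-Generating Functions with Constrained Basic Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yıldız and Cornuéjols proved that, for one nonnegative integer basic variable, a strongly minimal cut-generating function with two slopes is extreme. We study how far this extends when the basic variables lie in a set $S$ whose closed convex hull contains the basic solution. Our functions are continuous and piecewise linear, and extremality is tested against functions that are bounded from below on some ball. For one row, the theorem holds for every $S$. For $n$ rows, let $S$ be full-dimensional and consist of the integer points of a rational polyhedron. Then either all strongly minimal functions with affinely independent slopes are extreme, or this fails for every number of slopes from $2$ to $n+1$. We give a combinatorial criterion that decides between the two alternatives. The first one holds under arbitrary bounds on the basic variables. For cones and for $n\le 3$, it holds exactly when $S$ is smooth. For $S\subset\{0,1\}^n$, it holds exactly when $S$ is affinely the product of a simplex and a cube.

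## 1 Introduction

Counting slopes is the best-known way to certify that a cut-generating function is extreme. For the corner relaxation, Gomory and Johnson [GJ72] proved the 2-Slope Theorem for one row. Cornuéjols and Molinaro [CM13] extended it to three slopes and two rows, and Basu, Hildebrand, Köppe, and Molinaro [BHKM13] to $n+1$ slopes and $n$ rows. Less is known when constraints on the basic variables are kept. Yıldız and Cornuéjols [YC16] characterized minimal functions under arbitrary constraints and proved a 2-Slope Theorem for one nonnegative integer basic variable. Köppe and Wang [KW18] proved a related one-row theorem for general dual-feasible functions. In this paper, we ask which constraints admit such a theorem.

The model of [YC16] is

$$x=f+\sum_{r\in\mathbb R^n} r y_r,\qquad x\in S,\qquad y_r\in\mathbb Z_+,\qquad y \text{ has finite support.}\tag{1}$$

Throughout, $S\subset\mathbb R^n$ is full-dimensional and $f\in\overline{\operatorname{conv}}(S)\setminus S$. A function $\pi:\mathbb R^n\to\mathbb R$ is a *cut-generating function* if $\pi(r^1)+\dots+\pi(r^k)\ge1$ whenever $f+r^1+\dots+r^k\in S$. It is *minimal* if no other cut-generating function lies below it. It is *strongly minimal* if no other cut-generating function $\pi'$ satisfies $\pi(r)\ge c^\top r+\lambda\pi'(r)$ for all $r$, where $\lambda\ge0$ and $c^\top(x-f)\ge1-\lambda$ on $S$. It is *extreme* if it is not the midpoint of two distinct cut-generating functions.

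The last definition needs a regularity condition. Otherwise, for countable $S$, one could always add and subtract a nonzero additive function that vanishes on $S-f$.

**Assumption 1.** *In the definition of extremality, each of the two functions is bounded from below on some ball.*

For $S=\mathbb Z_+$, this is weaker than the nonnegativity on $\mathbb R_+$ required in [YC16].

We call $\pi$ *piecewise linear* if it is continuous and every bounded set is covered by finitely many full-dimensional polyhedra on which $\pi$ is affine. The gradients on these polyhedra are the *slopes* of $\pi$. We call a piecewise linear function *simplicial* if its slopes are affinely independent. Functions with two slopes are simplicial, and so are those of [CM13, BHKM13]. We say that $S$ has the *slope property* if every simplicial strongly minimal cut-generating function for (1) is extreme.

Theorem 30 of [YC16] establishes this property for $S=\mathbb Z_+$. For one row, the choice of $S$ turns out not to matter.

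**Theorem 1.** *Let $n=1$, and let $S$ be arbitrary. Under Assumption 1, every piecewise linear strongly minimal cut-generating function with two slopes is extreme.*

The proof is in Section 2. For two rows, the statement is false.

**Example 1.** Let $S=\{x\in\mathbb Z^2:x_1\ge|x_2|\}$ and $f=(\frac23,\frac13)$. Define

$$\pi(r)=3r_1+3\operatorname{dist}(r_1+r_2,2\mathbb Z).$$

This function is subadditive and has two slopes. For $x\in S$, the quantity $h(x)=\pi(x-f)-1$ equals $3x_1$ if $x_1+x_2$ is even and $3x_1-3$ otherwise. Hence $h(x)\ge3|x_2|$, and $\pi$ is a cut-generating function. It is minimal because $\pi(r)+\pi(-f-r)=1$. Since $h$ vanishes at the interior point $(1,0)$, it is strongly minimal by Theorem 6(ii) below. However, $\pi$ is the midpoint of the subadditive functions $\pi^\pm(r)=(1\pm\frac13)\pi(r)\pm r_2$. Both are cut-generating functions, because $\pi^\pm(x-f)=1+(1\pm\frac13)h(x)\pm x_2\ge1$ on $S$.

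### 1.1 A Criterion for the Slope Property

We call $S$ *polyhedral* if it is the set of integer points in a rational polyhedron. A subset $T$ of such a set is a *front* if there is a set $N\subset\mathbb Z^n$, closed under addition, such that

$$T\cap(S+N)=\emptyset\qquad\text{and}\qquad S\setminus T\subset T+N.\tag{2}$$

For finite $S$, the fronts are the sets of minimal elements of $S$ under translation-invariant partial orders. A front is *deficient* if it lies in a hyperplane but in no facet of $\operatorname{conv}(S)$. Our main result is the following.

**Theorem 2.** *Let $S$ be polyhedral, and let $j\in\{1,\dots,n\}$. Under Assumption 1, the following are equivalent.*

*(i) $S$ has the slope property.*

*(ii) Every simplicial strongly minimal cut-generating function with exactly $j+1$ slopes is extreme.*

*(iii) $S$ has no deficient front.*

Thus the slope property does not depend on $f$, and the 2-Slope Theorem holds for $S$ exactly when the $(n+1)$-Slope Theorem does. We prove Theorem 2 in Section 3. The connection with fronts comes from the generalized symmetry condition of [YC16].

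### 1.2 Which Sets Have the Slope Property

Theorem 2 lets us settle several families of sets. Assumption 1 remains in force. Let $e^i$ be the $i$-th unit vector, and let $\Delta_p=\{0,e^1,\dots,e^p\}\subset\mathbb Z^p$. An *interval* is a finite or infinite set of at least two consecutive integers.

**Theorem 3.** *For $p\ge0$ and intervals $I_1,\dots,I_{n-p}$, the set $\Delta_p\times I_1\times\dots\times I_{n-p}$ has the slope property.*

With $p=0$, this covers $\mathbb Z^n$, $\mathbb Z^n_+$, $\{0,1\}^n$, and every other choice of bounds on the basic variables.

After a unimodular transformation, a polyhedral set has the form $S'\times\mathbb Z^l$, where $\operatorname{conv}(S')$ has a vertex. We call it *smooth* if, for each vertex $x^0$ of $\operatorname{conv}(S')$, the monoid generated by $S'-x^0$ has linearly independent generators. For a polygon, this means that the two primitive edge vectors at each vertex form a basis of $\mathbb Z^2$.

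**Theorem 4.** *A polyhedral set with the slope property is smooth. The converse holds when $n\le3$, and when $S$ is the set of integer points in a rational cone.*

**Theorem 5.** *A full-dimensional set $S\subset\{0,1\}^n$ has the slope property if and only if it is affinely isomorphic to $\Delta_p\times\{0,1\}^{n-p}$ for some $p$.*

For binary variables, one constraint of the form $x_1+\dots+x_p\le1$ therefore preserves the slope property. Two such constraints on disjoint pairs of variables destroy it. Since $\Delta_2\times\Delta_2$ is smooth, the bound $n\le3$ in Theorem 4 is best possible. These three theorems are proved in Section 4. For general smooth sets with $n\ge4$, we have the criterion of Theorem 2 but no explicit list.

## 2 Extremality of Simplicial Functions

For a cut-generating function $\pi$, define its *slack* $h(x)=\pi(x-f)-1$, which is nonnegative on $S$. Its *tight set* is $\{x\in S:h(x)=0\}$. Note that any subadditive function with $\pi(x-f)\ge1$ on $S$ is a cut-generating function.

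When $S$ is polyhedral, let $R$ be the monoid of integer points in the recession cone of $\operatorname{conv}(S)$, and let $\Lambda=R\cap(-R)$. The monoid $R$ has a finite generating set $H$, and $S=X+R$ for a finite set $X\subset S$ [Mey74]. In this case $f\notin\mathbb Z^n$.

We use the following results. Part (ii) restates Propositions 5 and 27 of [YC16] in terms of $h$. Parts (i) and (iii) come from Theorem 2 and Proposition 15 there.

**Theorem 6** (Yıldız and Cornuéjols [YC16])**.** *Let $\pi$ be a cut-generating function.*

*(i) If $\pi$ is minimal, then $\pi(0)=0$, $\pi$ is subadditive, and it satisfies the generalized symmetry condition*

$$\inf_{x\in S,\ k\in\mathbb Z,\ k\ge1}\ \frac{k\pi(r)+\pi(x-f-kr)-1}{k}=0\qquad\text{for all } r.\tag{3}$$

*(ii) $\pi$ is strongly minimal if and only if it is minimal and no nonzero affine function $\beta$ satisfies $0\le\beta\le h$ on $S$.*

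*(iii) If $S$ is polyhedral and $\pi$ is minimal, then $\pi(r)\le\pi(r+w)$ for all $r$ and all $w\in R$.*

The proof of the next lemma follows the scheme of [GJ72, CM13, BHKM13], in which additivity near the origin determines the slopes elsewhere. Without periodicity, $n+1$ parameters remain free.

**Lemma 7.** *Let $\pi$ be a simplicial minimal cut-generating function. Suppose $\pi=\frac12\pi_1+\frac12\pi_2$ for cut-generating functions $\pi_1,\pi_2$ that satisfy Assumption 1. Then $\pi_1(r)=(1+\lambda)\pi(r)+c^\top r$ for some $\lambda\in\mathbb R$ and $c\in\mathbb R^n$.*

*Proof.* The functions $\pi_1,\pi_2$ are minimal because $\pi$ is. They are therefore subadditive, and every equality $\pi(r)+\pi(t)=\pi(r+t)$ also holds for them. The function $\pi_2=2\pi-\pi_1$ is bounded from above on a ball. By subadditivity, it is bounded from above near every point. Since $\pi_2(t)\ge-\pi_2(-t)$, both $\pi_2$ and $\pi_1$ are locally bounded.

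Let $g^0,\dots,g^j$ be the slopes of $\pi$. Near the origin, $\pi$ agrees with a sublinear function $\psi$, which is the maximum of some of the functions $t\mapsto (g^i)^\top t$. If $r$ is interior to a piece with slope $g^i$ and $t$ is small, then $(g^i)^\top t=\pi(r+t)-\pi(r)\le\psi(t)$. So $g^i$ lies in the convex hull of the slopes of $\psi$. By affine independence, it is one of them. The cones $K_i=\{t:\psi(t)=(g^i)^\top t\}$ thus form the normal fan of a simplex. Each is full-dimensional, and $K_i\cap K_k$ spans $(g^i-g^k)^\perp$.

Near the origin, $\pi_1$ is additive on $K_i$. The function $t\mapsto m\pi_1(t/m)$, with $m$ a large integer, is then well-defined and additive on $K_i$, and it extends additively to $K_i-K_i=\mathbb R^n$. The extension is bounded on an open set, so it is linear. Let $\bar g^i$ be its gradient. In particular, $\pi_1$ is continuous at the origin, and hence everywhere by subadditivity.

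Comparing values on $K_i\cap K_k$ shows that $\bar g^i-\bar g^k$ is a multiple of $g^i-g^k$. Summing these relations around a triple of indices and using affine independence, we see that all the multipliers coincide. Thus $\bar g^i=(1+\lambda)g^i+c$ for some $\lambda,c$ and all $i$.

Let $\varphi(r)=\pi_1(r)-(1+\lambda)\pi(r)-c^\top r$. Inside a piece with slope $g^i$, we have $\varphi(r+t)=\varphi(r)$ for small $t\in K_i$. Since $K_i$ is full-dimensional, $\varphi$ is constant on the piece. By continuity, $\varphi=\varphi(0)=0$. $\square$

**Proposition 8.** *A simplicial minimal cut-generating function is extreme if and only if no nonzero affine function $\alpha$ satisfies $|\alpha|\le h$ on $S$.*

*Proof.* For $\alpha(x)=\lambda+c^\top(x-f)$, let $\pi^\pm(r)=(1\pm\lambda)\pi(r)\pm c^\top r$. Then

$$\pi^\pm(x-f)=1+(1\pm\lambda)h(x)\pm\alpha(x).\tag{4}$$

The function $\pi$ is not linear, since $f\in\overline{\operatorname{conv}}(S)$. Hence $\pi^+\ne\pi^-$ exactly when $\alpha\ne0$.

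If $\pi$ is not extreme, Lemma 7 gives $\alpha\ne0$ for which $\pi^\pm$ are cut-generating functions. By (4), $|\alpha|/(1+|\lambda|)\le h$ on $S$. Conversely, suppose $\alpha\ne0$ and $|\alpha|\le h$ on $S$. After scaling $\alpha$, we have $|\lambda|\le\frac12$ and $|\alpha|\le h/2$. Then $\pi^\pm$ are subadditive, and they are cut-generating functions by (4). $\square$

It remains to compare the conditions in Proposition 8 and Theorem 6(ii). We first show that a minimal function stays close to a linear one.

**Lemma 9.** *Suppose that $n=1$ or that $S$ is polyhedral. Let $\pi$ be a continuous minimal cut-generating function. There is a linear function $\ell$ such that $\ell_0=\inf_{x\in S}\ell(x-f)$ is finite and $\ell\le\pi\le\ell+1-\ell_0$.*

*Proof.* By Fekete's lemma, $\pi^\infty(r)=\lim_{s\to\infty}\pi(sr)/s$ exists and lies between $-\pi(-r)$ and $\pi(r)$. The function $\pi^\infty$ is sublinear. It is nonnegative on the recession cone $K$ of $\overline{\operatorname{conv}}(S)$. For $n=1$, this follows from $\pi(x-f)\ge1$ on $S$. For polyhedral $S$, it follows from Theorem 6(iii) and the continuity of $\pi^\infty$.

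Separating the epigraph of $\pi^\infty$ from $K\times(-\infty,0)$ gives a linear function $\ell\le\pi^\infty\le\pi$ that is nonnegative on $K$. Since $\overline{\operatorname{conv}}(S)$ is a polyhedron containing $f$, we have $-\infty<\ell_0\le0$. The function $\ell+\min\{\pi-\ell,\,1-\ell_0\}$ is subadditive and at least $1$ on $S-f$. By minimality, it equals $\pi$. $\square$

*Proof of Theorem 1.* Suppose $\alpha$ is affine and $|\alpha|\le h$ on $S$. By Lemma 9,

$$|\alpha(x)|\le h(x)\le\ell(x-f)-\ell_0\qquad\text{for all }x\in S.$$

If $\ell=0$, then $\alpha=0$. Otherwise the right-hand side vanishes at an endpoint of $\overline{\operatorname{conv}}(S)$. This endpoint is in the closure of $S$, so $\alpha$ vanishes there too. Hence $\alpha$ or $-\alpha$ is nonnegative on $S$, and $\alpha=0$ by Theorem 6(ii). Proposition 8 now shows that $\pi$ is extreme. $\square$

## 3 Tight Sets and Fronts

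In this section, $S$ is polyhedral.

### 3.1 From Functions to Fronts

**Proposition 10.** *The tight set $T$ of a continuous minimal cut-generating function $\pi$ is a front. If $\pi$ is strongly minimal, then $T$ lies in no facet of $\operatorname{conv}(S)$.*

*Proof.* We first show that

$$\text{for every } r \text{ there is } y\in T \text{ with } \pi(r)+\pi(y-f-r)=1.\tag{5}$$

Take $\ell$ from Lemma 9. Let $d=\min_{y\in X}\{\pi(r)+\pi(y-f-r)-1\}$ and $g=\pi(r)-\ell(r)$. Both numbers are nonnegative. By subadditivity and Theorem 6(iii), the numerator in (3) is at least $d$. Since $\pi\ge\ell$, it is also at least $kg+\ell_0-1$. Therefore (3) forces $d=0$ or $g=0$. If $g=0$, choose $y\in X$ attaining $\ell_0$. The upper bound in Lemma 9 gives $\pi(r)+\pi(y-f-r)\le1$. Thus $d=0$ in both cases. A point $y$ attaining $d$ is tight by subadditivity, which proves (5).

Let $N=\{w\in\mathbb Z^n:\pi(-w)<0\}$. By subadditivity, $N$ is closed under addition, and

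$$h(x+w)\ge h(x)-\pi(-w).\tag{6}$$

This gives $T\cap(S+N)=\emptyset$. For $x\in S\setminus T$, apply (5) with $r=x-f$. We obtain $y\in T$ with $\pi(y-x)=-h(x)<0$, so $x\in T+N$. Hence $T$ is a front.

Suppose $T$ lies in the facet defined by a valid inequality $\beta\ge0$. Let $\bar\beta$ be the linear part of $\beta$. For $w\in H$, applying (5) with $r=-w$ gives $y\in T$ with $-\pi(-w)=h(y+w)\ge0$. This number is positive if $\bar\beta(w)>0$, because then $y+w\notin T$. Similarly, $h(x)>0$ for $x\in X$ with $\beta(x)>0$. So for some $\delta>0$, we have $h\ge\delta\beta$ on $X$ and $-\pi(-w)\ge\delta\bar\beta(w)$ for all $w\in H$. By (6), $h\ge\delta\beta$ on $S$, and $\pi$ is not strongly minimal. $\square$

### 3.2 From Fronts to Functions

We begin by putting the set $N$ in a convenient form.

**Lemma 11.** *Let $T$ be a front. Then $T+\Lambda=T$. There is a finite set $W\subset S-S$ such that (2) holds for*

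$$N=\{w^1+\dots+w^k+w:\ k\ge1,\ w^1,\dots,w^k\in W,\ w\in R\}.$$

*Moreover, some linear function $\ell$ is positive on $N\cup(R\setminus\Lambda)$ and has $\Lambda$ as its set of integer zeros.*

*Proof.* Let $N_0$ satisfy (2). Since $S+R=S$, so does $N_0+R$. Hence $S\setminus T=S\cap(S+N_0+R)$ is closed under adding elements of $R$, and $T+\Lambda=T$. By Dickson's lemma, $S\setminus T=Y+R$ for a finite set $Y$. For each $x\in Y$, put into $W$ one vector $w\in N_0$ with $x-w\in T$. The resulting set $N\subset N_0+R$ satisfies (2).

Because $0\notin N$, no nonempty sum of elements of $W$ lies in $-R$. Therefore the rational cone generated by $W\cup H$ has lineality space $\operatorname{span}(\Lambda)$, and this space misses $W$. Choose $\ell$ generically in the relative interior of the dual cone. $\square$

For this $\ell$, the sets $\{x\in S:\ell(x)\le t\}$ are finite modulo $\Lambda$. Every minimizer of $\ell$ on $S$ belongs to $T$.

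**Proposition 12.** *Let $T$ be a front, let $T_0\subset T$ be finite, and let $j\in\{1,\dots,n\}$. There is a simplicial minimal cut-generating function with exactly $j+1$ slopes such that*

*(i) $h=0$ on $T_0$ and $h>0$ on $S\setminus T$;*

*(ii) for every affine function $\alpha$ that vanishes on $T$, there is $\delta>0$ with $\delta|\alpha|\le h$ on $S$.*

The construction uses steep cones and a fine zigzag. This idea comes from the fill-in procedure of [GJ72] and its symmetrized versions in [BHM18, LB18]. Here there may be several centers of symmetry. We handle them with a conjugation of the kind used in Isbell's injective hull [Isb64].

*Proof.* Take $W$, $N$, and $\ell$ from Lemma 11, and enlarge $X$ so that it contains $T_0$. Let $x^0$ minimize $\ell$ on $X$. Put $a(x)=\ell(x-x^0)$ and $c=1+\ell(x^0-f)$. Then $a\ge0$ on $S$. Scale $\ell$ so that $a\le\frac1{12}$ on $X$ and $c>0$. Define $\kappa(w)=\ell(w)/2$ for $w\in W$, and $\kappa(w)=\ell(w)$ for $w\in H\setminus W$.

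Let $E$ be the set of vectors $y-x-\sum_{i=1}^k w^i$ with $y\in T_0$, $x\in X$, $k\ge0$, $w^i\in W\cup H$, and $\sum_i\kappa(w^i)<1$. This set is finite modulo $\Lambda$.

**Claim 1.** *There are an integer $q\ge1$ and an integer $j\times n$ matrix $\Pi$ of rank $j$ such that $\Pi f\notin\mathbb Z^j$, and such that every $e\in E$ with $\Pi e\in q\mathbb Z^j$ lies in $\Lambda$.*

Choose unimodular coordinates in which $\Lambda=\{0\}^m\times\mathbb Z^{n-m}$. Let $B\ge2$ be an integer exceeding $2|e_k|$ for all $e\in E$ and $k\le m$. Choose $i$ with $f_i\notin\mathbb Z$, and then $q>B^m$ with $qf_i\notin\mathbb Z$. Let $p=(1,B,\dots,B^{m-1},0,\dots,0)$. For $e\in E$, the congruence $p^\top e\equiv0\pmod q$ implies $e\in\Lambda$. At least one of $p$ and $p+qe^i$ has a noninteger inner product with $f$. Use it as the first row of $\Pi$, and add any integer rows that give rank $j$. This proves Claim 1.

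Let $A=\mathbb Z^j/q\mathbb Z^j$. We identify functions on $A$ with periodic functions on $\mathbb Z^j$.

**Claim 2.** *There are functions $u,v:A\to[0,1]$ with $v(0)=0$ such that*

$$u(\Pi y)\le1-a(y)\quad(y\in T_0),\qquad v(-\Pi w)\le\kappa(w)\quad(w\in W\cup H),\tag{7}$$

*and, for all $z,z'\in A$,*

$$u(z+z')\le u(z)+v(z'),\qquad v(z)=\max_{x\in X}\{1-a(x)-u(\Pi x-z)\}.\tag{8}$$

Set $u_0(\Pi y)=1-a(y)$ for $y\in T_0$, and $u_0=1$ elsewhere on $A$. This is well-defined by Claim 1. Let $v_0(z)$ be the minimum of $1$ and the numbers $\kappa(w)$ with $z=-\Pi w$ in $A$. Call $v:A\to[0,1]$ *admissible* if $v\le v_0$ and

$$\sum_{i=1}^k v(z^i)+u_0\Big(\Pi x-\sum_{i=1}^k z^i\Big)\ge1-a(x)\qquad\text{for all }x\in X,\ k\ge0,\ z^i\in A.\tag{9}$$

We check that $v_0$ is admissible. In a violated inequality, the left-hand side is below $1$. So its terms have the form $\kappa(w^1),\dots,\kappa(w^k)$ and $1-a(y)$, where $y\in T_0$. By Claim 1, $y-x-\sum_i w^i\in\Lambda$. Since $y\notin S+N$, no $w^i$ lies in $W$. The left-hand side then equals $\ell(y-x)+1-a(y)=1-a(x)$, a contradiction.

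By compactness, some admissible $v$ minimizes $\sum_z v(z)$. Admissibility is preserved when $v(0)$ is lowered to $0$, or when $v(z+z')$ is lowered to $v(z)+v(z')$. Hence $v(0)=0$ and $v$ is subadditive. Define $u(z)=\min_{z'}\{v(z')+u_0(z-z')\}$. Then (7) and the inequality in (8) hold.

Let $\rho$ be the maximum in (8). We have $\rho\le v(z)$ by (9), and $\rho\ge0$ by taking $x=x^0$. Suppose $\rho<v(z)$. Every inequality (9) in which $z$ occurs among the $z^i$ has slack at least $v(z)-\rho$. Lower $v(z)$ by a small amount, at most $v(z)/2$. The inequalities with at most $2/v(z)$ occurrences of $z$ remain valid. In the others, the left-hand side is still at least $1$. This contradicts the choice of $v$ and proves Claim 2.

Let $b=-\Pi f$. For $t\in\mathbb R^j$, put $t_0=0$ and define

$$\psi(t)=K\Big(\max_{0\le i\le j}t_i-\frac{t_1+\dots+t_j}{j+1}\Big).$$

This function has $j+1$ affinely independent slopes and is positive away from the origin. Let $D=\{t:\psi(t)\le1\}$. Since $b\notin\mathbb Z^j$, we can choose $K$ so large that the sets $z+D$ and $b+z-D$, for $z\in\mathbb Z^j$, are pairwise disjoint. Write $\Omega^-=\mathbb Z^j+D$ and $\Omega^+=b-\Omega^-$.

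**Claim 3.** *There is a $\mathbb Z^j$-periodic piecewise linear function $\sigma$, with slopes among those of $\psi$, such that $|\sigma-\frac12|\le\frac1{12}$ and $\sigma(t)+\sigma(b-t)=1$.*

We use the trivial lifting of a simplex gauge; see [DW10, CCZ11]. Let $\mu(t)$ be the least $s$ with $\sum_{i=0}^j\lfloor s-t_i\rfloor\ge0$. Taking left limits in $s$ shows that $\mu(t)$ is also the greatest $s$ with $\sum_{i=0}^j\lceil s-t_i\rceil\le j$. With $z$ ranging over $\mathbb Z^{j+1}$, we get

$$\mu(t)=\min_{\sum z_i=0}\ \max_i\,(t_i+z_i)=\max_{\sum z_i=j}\ \min_i\,(t_i+z_i).$$

Thus $\mu(-je^1-t)=-\mu(t)$. The function $\theta(t)=\mu(t)-(t_1+\dots+t_j)/(j+1)$ is piecewise linear with the slopes of $\psi/K$. It is periodic modulo $(j+1)\mathbb Z^j$, and $\theta(t)+\theta(-je^1-t)=j/(j+1)$. For a large multiple $L$ of $j+1$, the function

$$\sigma(t)=\frac12+\frac KL\left(\theta\Big(L\big(t-\tfrac b2\big)-\tfrac j2e^1\Big)-\frac{j}{2j+2}\right)$$

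has the required properties. This proves Claim 3.

For $F:\mathbb R^j\to\mathbb R$, define

$$F^*(t)=\max_{x\in X}\{1-a(x)-F(b+\Pi x-t)\}.$$

This operation reverses inequalities and satisfies $F^{**}\le F$. Consequently $F^{***}=F^*$. We also have $\sigma^*=\sigma$. From now on, let

$$F(t)=\max\Big\{\sigma(t),\ \max_{z\in\mathbb Z^j}\{u(z)-\psi(b+z-t)\}\Big\},\qquad G=F^*+F^{**}-\sigma.$$

**Claim 4.** *The function $G$ is nonnegative and piecewise linear, has exactly the slopes of $\psi$, and satisfies $G^*=G$. Moreover, $G(z)\le v(z)$ for $z\in\mathbb Z^j$. If $G(t')<\frac13$, then $G(t+t')\le G(t)+G(t')$ for all $t$.*

Each map $t\mapsto b+\Pi x-t$ exchanges $\Omega^-$ and $\Omega^+$. Since $F=\sigma$ outside $\Omega^+$, we have $F^*=\sigma$ outside $\Omega^-$ and $F^{**}=\sigma$ outside $\Omega^+$. So $G$ equals $F^*$ on $\Omega^-$, $F^{**}$ on $\Omega^+$, and $\sigma$ elsewhere. Checking these three regions gives $G^*=G$.

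Consider the piecewise linear functions $\Phi$ whose slopes are among those of $\psi$ and which satisfy $\Phi(t+z)\le\Phi(t)+v(z)$ for $z\in\mathbb Z^j$. This class contains $\sigma$, contains $F$ by (8), and is closed under conjugation. It contains $G$, because $G$ is continuous and the three regions are invariant under $\mathbb Z^j$. Hence

$$G(t+z+s)\le G(t)+v(z)+\psi(s)\qquad\text{for all }t,s\in\mathbb R^j,\ z\in\mathbb Z^j.\tag{10}$$

From $F\ge\sigma$ we get $F^{**}\ge\sigma$. So $G\ge\frac5{12}$ outside $\Omega^-$. For $z\in\mathbb Z^j$ and $s\in D$,

$$G(z+s)=\max_{x\in X}\ \min\{\sigma(s)-a(x),\ 1-a(x)-u(\Pi x-z)+\psi(s)\}.$$

Since $\sigma(s)-a(x)\ge\frac13$, the identity in (8) gives

$$\min\{\tfrac13,\ v(z)+\psi(s)\}\le G(z+s)\le v(z)+\psi(s).$$

In particular, $G\ge0$, $G(z)\le v(z)$, and $G=\psi$ near the origin. If $G(t')<\frac13$, then $t'=z+s$ with $G(t')=v(z)+\psi(s)$, and (10) applies. This proves Claim 4.

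Now define

$$\pi(r)=\frac{G(\Pi r)+\ell(r)}{c}.$$

Since $\Pi$ has rank $j$, this function is simplicial with exactly $j+1$ slopes. By (7) and Claim 4, $\pi(-w)\le0$ for $w\in H$ and $\pi(-w)<0$ for $w\in W$.

We show that $\pi$ is a cut-generating function. Let $r^1+\dots+r^k=x-f$ with $x\in S$. Appending terms $-w$ with $w\in H$ does not increase $\sum_i\pi(r^i)$, so we may assume $x\in X$. We must then prove $\sum_iG(\Pi r^i)\ge1-a(x)$. By Claim 4, a term of value less than $\frac13$ can be merged with another term without increasing this sum. Merge until either at most two terms remain or all terms have value at least $\frac13$. If at least three terms remain, their sum is at least $1$. If at most two remain, the inequality follows from $G=G^*$ and $G(0)=0$.

The identity $G=G^*$ also gives, for every $r$, a point $x\in X$ with $\pi(r)+\pi(x-f-r)=1$. Hence $\pi$ is minimal.

For $y\in T_0$, we have $G(b+\Pi y)\le F(b+\Pi y)\le1-a(y)$, so $h(y)=0$. By (6) and $S\setminus T\subset T+N$, the slack is bounded from below by a positive constant on $S\setminus T$. This proves (i).

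Since $G\ge0$, we also have $h\ge(a-1)/c$. So on $S\setminus T$, the slack is at least a positive multiple of $1+a$. An affine function $\alpha$ that vanishes on $T$ is constant along $\Lambda$. Because $S=X+R$ and $\ell>0$ on $H\setminus\Lambda$, the function $|\alpha|$ is at most a multiple of $1+a$ on $S$. This proves (ii). $\square$

For finite polyhedral $S$, Propositions 10 and 12 show that the tight sets of continuous minimal cut-generating functions are exactly the fronts.

*Proof of Theorem 2.* Clearly (i) implies (ii).

Suppose (iii) holds, and let $\pi$ be simplicial and strongly minimal. By Proposition 10, its tight set lies in no hyperplane. An affine function with $|\alpha|\le h$ on $S$ vanishes on the tight set, so it is zero. By Proposition 8, $\pi$ is extreme. Thus (iii) implies (i).

Finally, suppose $T$ is a deficient front. Choose a finite set $T_0\subset T$ with the same affine hull as $T$, and take $\pi$ from Proposition 12. An affine function with $0\le\beta\le h$ on $S$ vanishes on $T_0$, and hence on $T$. It is zero because $T$ lies in no facet. So $\pi$ is strongly minimal. Some nonzero affine function vanishes on $T$, so $\pi$ is not extreme by Propositions 12(ii) and 8. Thus (ii) implies (iii). $\square$

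## 4 Particular Sets $S$

By Theorem 2, it remains to decide which sets have deficient fronts. We use two consequences of Lemma 11. First, $N$ can be chosen inside the group generated by $S-S$, so affine isomorphisms between polyhedral sets preserve fronts. Second, the fronts of $S'\times\mathbb Z^l$ are the sets $T'\times\mathbb Z^l$, where $T'$ is a front of $S'$. Whenever a front is given, $N$ and $\ell$ are as in Lemma 11.

### 4.1 The Case of Bounds on the Basic Variables

*Proof of Theorem 3.* Let $T$ be a front that lies in no facet, and let $\alpha$ be an affine function that vanishes on $T$. We show that $\alpha=0$.

Consider a coordinate $i$ that ranges over an interval. Choose $d\in\{e^i,-e^i\}$ with $\ell(d)\le0$. Some $y\in T$ satisfies $y+d\in S$, since otherwise $T$ lies in a facet. Choose such a $y$ with $\ell(y)$ smallest.

Suppose $y+d\notin T$. Then $y+d=y'+w$ for some $y'\in T$ and $w\in N$, and $\ell(y')<\ell(y)$. Since $(y'-d)+w=y\in T$, we have $y'-d\notin S$. The interval has at least two elements, so $y'+d\in S$. This contradicts the choice of $y$.

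Hence $y+d\in T$, and $\alpha$ does not depend on coordinate $i$. It follows that $\alpha$ is a function of the $\Delta_p$-component alone. Every point of $\Delta_p$ occurs as a component of a point of $T$, since $T$ lies in no facet. Therefore $\alpha=0$. $\square$

Theorem 3 covers functions that satisfy (3) but are not symmetric about any point of $S$.

**Example 2.** Let $S=\{0,1\}^3$ and $T=\{000,100,110,111\}$. This is a front, with $N$ generated by $(-1,1,0)$ and $(0,-1,1)$. Proposition 12 gives strongly minimal functions with tight set $T$ and two, three, or four slopes. They are extreme by Theorem 3. Suppose one of them satisfied $\pi(r)+\pi(y-f-r)=1$ for a fixed $y\in S$ and all $r$. Then $y\in T$, and $h(y+w)=-\pi(-w)$ would be superadditive in $w$. Every coordinate takes both values on $T$, so all three neighbors of $y$ would be tight. No point of $T$ has this property.

### 4.2 The Case of Cones and the Case $n\le3$

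*Proof of Theorem 4.* We may assume that $\operatorname{conv}(S)$ has a vertex.

Suppose $S$ is not smooth at a vertex $x^0$. Let $M$ be the monoid generated by $S-x^0$. It is generated by its *atoms*, the nonzero elements that are not sums of two nonzero elements. The atoms lie in $S-x^0$ and are linearly dependent. Each is a primitive vector, because $S=\operatorname{conv}(S)\cap\mathbb Z^n$. Since $\operatorname{cone}(M)$ is pointed, no two atoms are parallel.

A minimal linear dependence therefore equates positive combinations of two disjoint nonempty sets of atoms $B^+$ and $B^-$, with $|B^-|\ge2$. The smallest face of $\operatorname{cone}(M)$ containing $B^+$ also contains $B^-$. Its dimension is at least $|B^+|+|B^-|-1>|B^+|$. Add atoms to $B^+$ one at a time, each outside the smallest face containing the previous ones. We end with a set $B$ of fewer than $n$ atoms that lies in no proper face. Then $T=x^0+(B\cup\{0\})$ and $N=M\setminus(B\cup\{0\})$ satisfy (2), and $T$ is deficient. This proves the first statement.

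If $S$ is smooth and consists of the integer points in a pointed cone, then it is linearly isomorphic to $\mathbb Z^n_+$. Theorem 3 applies.

Now let $S$ be smooth with $n\le3$, and suppose $T$ is a deficient front. The unique minimizer of $\ell$ on $S$ is a vertex and belongs to $T$. Choose coordinates in which this vertex is $0$ and its atoms are $e^1,\dots,e^n$. Then $S\subset\mathbb Z^n_+$, we still have $S=\operatorname{conv}(S)\cap\mathbb Z^n$, each coordinate hyperplane defines a facet, and $\ell(e^i)>0$ for all $i$.

Let $y$ be the nonzero point of $T$ with $\ell(y)$ smallest. Suppose it is not a unit vector. Each $e^i$ with $y_i>0$ then has $\ell(e^i)<\ell(y)$, so $e^i\in N$ by (2). This gives $y\in0+N$, which is impossible. We may therefore assume $e^1\in T$. For $n\le2$, this already contradicts deficiency.

Let $n=3$, and write points as $(s,z_1,z_2)$. The front lies in a plane containing the first axis, but in no facet. Thus $T$ has points off the axis, and they all satisfy $z_1,z_2\ge1$. Their $\ell$-values exceed $\ell(e^2)$ and $\ell(e^3)$. Let $S_0$ be the set of points of $S$ on the axis. By (2), $e^2,e^3\in S_0+N$. So $N$ contains vectors $(t_1,1,0)$ and $(t_2,0,1)$ with $-t_1e^1,-t_2e^1\in S_0$. If $S_0$ is infinite, every point of $S$ off the axis lies in $S_0+N$, a contradiction. Hence $S_0=\{0,e^1,\dots,ce^1\}$ for some $c\ge1$.

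The atoms at the vertex $ce^1$ form a basis of $\mathbb Z^3$. One is $-e^1$, and the other two lie along the facets $z_2=0$ and $z_1=0$. They are therefore $(k_1,1,0)$ and $(k_2,0,1)$ for some integers $k_1,k_2$. In particular,

$$s\le c+k_1z_1+k_2z_2\qquad\text{on } S,\tag{11}$$

and $(s,1,0)\in S$ for $0\le s\le c+k_1$.

Start with $w_1=t_1$. As long as $w_1<k_1$ and $(w_1+c+1,1,0)\in S_0+N$, the set $N$ contains a vector $(t,1,0)$ with $w_1<t\le w_1+c+1$; replace $w_1$ by $t$. Define $w_2$ in the same way.

Fix $(z_1,z_2)\in\mathbb Z^2_+\setminus\{0\}$. Add $z_1$ vectors from the first sequence and $z_2$ from the second, allowing repetitions. The possible first coordinates of the sum run from a nonpositive number up to $w_1z_1+w_2z_2$, in steps of at most $c+1$. Hence $(s,z_1,z_2)\in S_0+N$ whenever $0\le s\le c+w_1z_1+w_2z_2$. Consequently, every point of $T$ off the axis satisfies

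$$s\ge c+1+w_1z_1+w_2z_2.\tag{12}$$

By (11) and (12), we may assume $w_1<k_1$. The point $(w_1+c+1,1,0)$ lies in $S\setminus T$. By construction, it is not in $S_0+N$. So it equals $(s,z_1,z_2)+\nu$ for some $\nu\in N$ and some point $(s,z_1,z_2)$ of $T$ off the axis. Then $N$ contains

$$\nu+(z_1-1)(w_1,1,0)+z_2(w_2,0,1)=(c+1+w_1z_1+w_2z_2-s)\,e^1.$$

By (12), $\ell$ is nonpositive at this vector. This contradicts Lemma 11. $\square$

### 4.3 The Case $S\subset\{0,1\}^n$

We first exhibit a smooth set in dimension four that has a deficient front.

**Lemma 13.** *The set $S=\Delta_2\times\Delta_2=\{x\in\mathbb Z^4_+:x_1+x_2\le1,\ x_3+x_4\le1\}$ has a deficient front.*

*Proof.* Let $T=\{0000,1000,0010,1010,0101\}$. This set lies in the hyperplane $x_2=x_4$ and in no facet. Let $N$ consist of the nonempty sums of

$$w^1=(-1,1,-1,0),\quad w^2=(0,1,1,0),\quad w^3=(-1,0,0,1),\quad w^4=(1,0,-1,1).$$

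The four points of $S\setminus T$ are

$$0100=1010+w^1,\quad 0110=0000+w^2,\quad 0001=1000+w^3,\quad 1001=0010+w^4.$$

Suppose $y-w\in S$ with $y\in T$ and $w\in N$. Nonnegativity of the second and fourth coordinates forces $y=0101$. It also forces $w$ to be either one of the four generators, or the sum of one of $w^1,w^2$ and one of $w^3,w^4$. The eight resulting points $y-w$ are

$$(1,0,1,1),\quad(0,0,-1,1),\quad(1,1,0,0),\quad(-1,1,1,0),$$
$$(2,0,1,0),\quad(0,0,2,0),\quad(1,0,-1,0),\quad(-1,0,0,0).$$

None of them belongs to $S$. So (2) holds. $\square$

**Lemma 14.** *Let $S$ be finite and polyhedral, and let $Q$ be a facet of $\operatorname{conv}(S)$. If $S\cap Q$, regarded in its affine hull, has a deficient front, then so does $S$.*

*Proof.* Let $T$ be a deficient front of $S\cap Q$, with $N$ and $\ell$ as in Lemma 11. Extend $\ell$ to a linear function that is injective on $\mathbb Z^n$. Let $\beta$ be a linear function whose minimizers over $\operatorname{conv}(S)$ form $Q$. Order $\mathbb Z^n$ lexicographically by $(\beta,\ell)$, and denote this order by $\succ$. The least point $y$ of $S$ belongs to $T$. Let $z$ be the least point of $S\setminus Q$, and define

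$$T'=T\cup\{z\},\qquad N'=N\cup\{w\in\mathbb Z^n:w\succ z-y\}.$$

All elements of $N'$ are positive in this order, so $N'$ is closed under addition. Every $x\in S\setminus Q$ other than $z$ lies in $y+N'$. Hence $S\setminus T'\subset T'+N'$.

We have $\beta=0$ on $N$ and $\beta>0$ on $N'\setminus N$, so $T\cap(S+N')=\emptyset$. Suppose $z=x+w$ with $x\in S$ and $w\in N'$. If $w\in N$, then $x$ is a smaller point of $S\setminus Q$ than $z$. Otherwise $x$ is smaller than $y$. Both are impossible, so $T'$ is a front.

The affine hull of $T'$ has dimension at most $n-1$. A face containing $T'$ contains both $Q$ and $z$, so it is not proper. Thus $T'$ is deficient. $\square$

*Proof of Theorem 5.* Every subset of $\{0,1\}^n$ is polyhedral. The "if" part follows from Theorems 2 and 3 and the affine invariance of fronts.

Conversely, suppose $S$ has the slope property. By Theorem 4, $S$ is smooth, so $\operatorname{conv}(S)$ is a simple polytope. Kaibel and Wolff [KW00] proved that every simple polytope with vertices in $\{0,1\}^n$ is a Cartesian product of simplices with 0/1 vertices. Hence $S$ is affinely isomorphic to a product $\Delta_{p_1}\times\dots\times\Delta_{p_k}$.

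If two of the $p_i$ are at least $2$, then $\Delta_2\times\Delta_2$ is the vertex set of a face. Lemma 13 and repeated use of Lemma 14 give a deficient front of $S$, contradicting Theorem 2. So all factors except at most one are equal to $\{0,1\}$. $\square$

## References

[BHKM13] A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro. A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation. *SIAM Journal on Optimization*, 23:1021–1040, 2013.

[BHM18] A. Basu, R. Hildebrand, and M. Molinaro. Minimal cut-generating functions are nearly extreme. *Mathematical Programming*, 172:329–349, 2018.

[CCZ11] M. Conforti, G. Cornuéjols, and G. Zambelli. A geometric perspective on lifting. *Operations Research*, 59:569–577, 2011.

[CM13] G. Cornuéjols and M. Molinaro. A 3-slope theorem for the infinite relaxation in the plane. *Mathematical Programming*, 142:83–105, 2013.

[DW10] S.S. Dey and L.A. Wolsey. Two row mixed-integer cuts via lifting. *Mathematical Programming*, 124:143–174, 2010.

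[GJ72] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra, II. *Mathematical Programming*, 3:359–389, 1972.

[Isb64] J.R. Isbell. Six theorems about injective metric spaces. *Commentarii Mathematici Helvetici*, 39:65–76, 1964.

[KW00] V. Kaibel and M. Wolff. Simple 0/1-polytopes. *European Journal of Combinatorics*, 21:139–144, 2000.

[KW18] M. Köppe and J. Wang. Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591, 2018.

[LB18] T.M. Lebair and A. Basu. Approximation of minimal functions by extreme functions. *SIAM Journal on Optimization*, 28, 2018. arXiv:1708.04344.

[Mey74] R.R. Meyer. On the existence of optimal solutions to integer and mixed integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

[YC16] S. Yıldız and G. Cornuéjols. Cut-generating functions for integer variables. *Mathematics of Operations Research*, 41:1381–1403, 2016. Statement numbers refer to the version of November 2015.
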